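# Projective Splitting with Warm-Started Forward Steps Requires More than Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnstone and Eckstein proved that projective splitting with two forward steps converges for continuous monotone operators on finite-dimensional spaces, provided that the first trial stepsize of each linesearch stays bounded away from zero. This paper asks whether each linesearch may instead resume from the stepsize it last accepted. It may if at most one forward operator is neither locally Lipschitz nor paramonotone, a condition that always holds in convex minimization. With two such operators the method can fail, even if the inherited stepsizes are enlarged by arbitrary prescribed factors. On an explicit Hölder continuous problem it fails from an open set of starting points. Storing one stepsize for each order of magnitude of the residual restores convergence under continuity alone, with two evaluations of each forward operator per iteration.

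## 1 Introduction

Let $\mathcal H_0,\dots,\mathcal H_n$ be finite-dimensional real Hilbert spaces, let $G_i:\mathcal H_0\to\mathcal H_i$ be linear, and let $T_i$ be maximal monotone on $\mathcal H_i$. We seek $z\in\mathcal H_0$ with
$$0\in\sum_{i=1}^nG_i^*T_i(G_iz).\tag{1}$$
The *forward operators*, indexed by $\mathcal I_F\subseteq\{1,\dots,n\}$, are continuous and defined everywhere. When $T_i=\partial f_i$ for all $i$, this is the optimality condition for
$$\min_{z\in\mathcal H_0}\sum_{i=1}^nf_i(G_iz).\tag{2}$$

Projective splitting was introduced for such problems in [8, 9] and extended in [1, 7]. Johnstone and Eckstein [12] replaced its proximal steps by pairs of forward steps for Lipschitz operators. In [13] they showed that continuity suffices when each forward operator runs its own backtracking linesearch. The accepted stepsizes may then approach zero, while the first trial stepsizes are assumed not to. The number of operator evaluations in an iteration can therefore be unbounded.

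The usual way to avoid this cost is a *warm start*: begin each search at the stepsize last accepted, or at a multiple of it. This is harmless for Lipschitz operators. We ask whether it remains so under continuity alone, and prove the following.

* Reusing the last stepsize gives convergence if at most one forward operator is neither locally Lipschitz nor paramonotone. This covers (2) with any number of differentiable terms (Theorem 1).
* "One" cannot be replaced by "two". In fact, a rule that starts the search at $g(\text{last stepsize})$, with $g$ positive, bounded and nondecreasing, works for all continuous problems if and only if $\inf g>0$ (Theorem 2 and Corollary 1). In particular, doubling the last stepsize can fail.
* For an explicit problem whose only nonlinearity is a fifth root, reusing the last stepsize fails from an open set of starting points (Theorem 3).
* Reusing the stepsize stored for residuals of similar size gives convergence for all continuous problems, without an inner loop (Theorem 4).

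Related methods search on behalf of a single operator. This is so for Tseng's method [16], the extragradient variant of [11], and the recent primal-dual method of [2], which restarts its search at every iteration. Warm starts are used for a locally Lipschitz operator in [14] and proposed for a continuous one in [15, Remark 4.6]. The closest result is that of Wang, Liu and Yang [17], who prove convergence of Tseng's method in finite dimension for one uniformly continuous operator, with adaptive stepsizes that may tend to zero. They observe that the residual then vanishes along the iterations at which the stepsize decreases. Theorem 1(a) uses the same idea.

With several linesearches that idea is no longer enough. A deep cut in one stepsize shows only that one operator's residual is small. In our counterexamples the residuals take turns being small while the iterates circle the solution set forever.

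Section 2 fixes notation, and Section 3 states the algorithm and its basic properties. Section 4 proves convergence, Sections 5 and 6 give the counterexamples, and Section 7 gives the remedy.

## 2 Preliminaries and Notation

Following [13], we take $\mathcal H_n=\mathcal H_0$ and $G_n=I$. Points of $\boldsymbol{\mathcal H}=\mathcal H_0\times\dots\times\mathcal H_{n-1}$ are written $p=(z,\mathbf w)$ with $\mathbf w=(w_1,\dots,w_{n-1})$. The norm is given by $\|p\|^2=\gamma\|z\|^2+\sum_{i<n}\|w_i\|^2$, where $\gamma>0$. For every such point we put
$$w_n=-\sum_{i<n}G_i^*w_i,\qquad\text{so that}\qquad\sum_{i=1}^nG_i^*w_i=0.$$
The Kuhn–Tucker set is $\mathcal S=\{(z,\mathbf w):w_i\in T_i(G_iz),\ i=1,\dots,n\}$. We write $\mathcal I_B$ for the complement of $\mathcal I_F$.

A single-valued monotone operator $T$ is *paramonotone* if $\langle x-x',Tx-Tx'\rangle=0$ implies $Tx=Tx'$. Gradients of convex functions are paramonotone [10]. We also use that maximal monotone operators have closed graphs and that their Cartesian products are maximal monotone [3].

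## 3 Algorithm, Assumptions, and Preliminary Analysis

We study the method of [13] with exact proximal steps, no delays, and every operator processed at every iteration.

**Algorithm 1.** Given $p^1\in\boldsymbol{\mathcal H}$, $\Delta>0$ and $\nu\in(0,1)$, repeat the following for $k=1,2,\dots$, with $\theta_i^k=G_iz^k$.

1. For $i\in\mathcal I_B$, set $x_i^k=(I+\rho_i^kT_i)^{-1}(\theta_i^k+\rho_i^kw_i^k)$ and $y_i^k=w_i^k+(\theta_i^k-x_i^k)/\rho_i^k$.
2. For $i\in\mathcal I_F$, compute the *residual* $d_i^k=T_i\theta_i^k-w_i^k$. Let $\hat\rho_i^k$ be the first $\rho$ among $\rho_i^k,\nu\rho_i^k,\nu^2\rho_i^k,\dots$ satisfying
$$\Delta\rho\|d_i^k\|^2\le\langle d_i^k,\,T_i(\theta_i^k-\rho d_i^k)-w_i^k\rangle.\tag{3}$$
Set $x_i^k=\theta_i^k-\hat\rho_i^kd_i^k$ and $y_i^k=T_ix_i^k$.
3. Set $u_i^k=x_i^k-G_ix_n^k$ for $i<n$, and $v^k=\sum_{i=1}^nG_i^*y_i^k$. If all of these vanish, return $(x_n^k,y_1^k,\dots,y_{n-1}^k)$, which lies in $\mathcal S$.
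4. The function $\varphi_k(p)=\sum_{i=1}^n\langle G_iz-x_i^k,y_i^k-w_i\rangle$ is affine, with gradient $\nabla\varphi_k=(v^k/\gamma,\mathbf u^k)$. Set
$$\phi_k=\varphi_k(p^k),\qquad\alpha_k=\beta_k\phi_k/\|\nabla\varphi_k\|^2,\qquad p^{k+1}=p^k-\alpha_k\nabla\varphi_k.$$

Condition (3) is the test of [13] divided by $\rho$. By continuity, each linesearch terminates.

**Assumption 1.** Each $T_i$ is maximal monotone, $T_i$ is continuous with full domain for $i\in\mathcal I_F$, and $\mathcal S\ne\emptyset$.

**Assumption 2.** The $\beta_k$ lie in a compact subset of $(0,2)$, and $0<\rho_i^k\le\bar\rho<\infty$ for all $i$ and $k$. For $i\in\mathcal I_B$, $\inf_k\rho_i^k>0$.

Both assumptions hold throughout. The analysis in [13] also requires $\inf_k\rho_i^k>0$ for $i\in\mathcal I_F$. We call the linesearches *warm-started* if $\rho_i^{k+1}\ge\hat\rho_i^k$ for all $i\in\mathcal I_F$ and all $k$. The *plain* warm start is the case of equality.

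The first lemma collects the parts of the analysis in [12, 13] that need no lower bound on the forward stepsizes.

**Lemma 1.** *Consider an infinite run in which the stepsizes $\hat\rho_i^k\in[0,\bar\rho]$ satisfy (3), however they are chosen. Let $p^*=(z^*,\mathbf w^*)\in\mathcal S$.*

1. *For every $p\in\boldsymbol{\mathcal H}$,*
$$\|p^{k+1}-p\|^2=\|p^k-p\|^2-(2-\beta_k)\alpha_k\phi_k+2\alpha_k\varphi_k(p).\tag{4}$$
*The sequence $\|p^k-p^*\|$ is nonincreasing, $p^{k+1}-p^k\to0$, and for each $i$,*
$$\sum_k\alpha_k\phi_k<\infty,\qquad\sum_k\alpha_k\langle x_i^k-G_iz^*,y_i^k-w_i^*\rangle<\infty.\tag{5}$$
2. *The sequences $x_i^k$ and $y_i^k$ are bounded, $\theta_i^k-x_i^k\to0$, and $\mathbf u^k\to0$. Moreover, $y_i^k-w_i^k\to0$ for $i\in\mathcal I_B$, and $y_i^k-w_i^k-d_i^k\to0$ for $i\in\mathcal I_F$.*
3. *For $i\in\mathcal I_F$ and $\epsilon>0$ there is $r_i(\epsilon)>0$ such that (3) holds whenever $\|d_i^k\|\ge\epsilon$ and $0\le\rho\le r_i(\epsilon)$. If $T_i$ is locally Lipschitz, $r_i$ can be taken independent of $\epsilon$.*
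4. *If all the residuals $d_i^k$ tend to zero along a common subsequence, then $p^k$ converges to a point of $\mathcal S$.*

*Proof.* Expanding the square gives (4). The $i$th term of $\phi_k$ equals $\|\theta_i^k-x_i^k\|^2/\rho_i^k$ for $i\in\mathcal I_B$. By (3), it is at least $\Delta\|\theta_i^k-x_i^k\|^2$ for $i\in\mathcal I_F$. Every term of $\varphi_k(p^*)$ is nonpositive by monotonicity. Summing (4) at $p=p^*$ and using $\|p^{k+1}-p^k\|^2=\beta_k\alpha_k\phi_k$ proves part 1.

The pairs $(x_i^k,y_i^k)$ are bounded, by continuity for $i\in\mathcal I_F$ and by nonexpansiveness of resolvents for $i\in\mathcal I_B$. Hence $\phi_k=\|p^{k+1}-p^k\|\|\nabla\varphi_k\|/\beta_k\to0$. Part 2 follows from the bounds on the terms of $\phi_k$ and uniform continuity of the forward operators on bounded sets.

By the Cauchy–Schwarz inequality, (3) holds if
$$\Delta\rho\|d_i^k\|+\|T_i(\theta_i^k-\rho d_i^k)-T_i\theta_i^k\|\le\|d_i^k\|.$$
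Since $\theta_i^k$ and $d_i^k$ are bounded, uniform or Lipschitz continuity on a compact set gives part 3.

In part 4, any cluster point of the subsequence lies in $\mathcal S$, by part 2 and closedness of the graphs. The distance from $p^k$ to that point is nonincreasing, so it tends to zero. ∎

## 4 Convergence to a Solution

In Lemmas 2–4, Algorithm 1 is warm-started and runs indefinitely. We fix $p^*\in\mathcal S$ and put
$$\mathcal N=\{i\in\mathcal I_F:T_i\text{ is not locally Lipschitz}\}.$$

**Lemma 2.** *For $i\notin\mathcal N$, $y_i^k-w_i^k\to0$. For $i\in\mathcal N$, $\liminf_k\|d_i^k\|=0$. If $p^k$ converges, its limit lies in $\mathcal S$.*

*Proof.* Let $i\in\mathcal I_F$. If $\|d_i^k\|\ge\epsilon$, then $\hat\rho_i^k\ge\min\{\hat\rho_i^{k-1},\nu r_i(\epsilon)\}$. If this happened for all large $k$, the stepsizes would be bounded away from zero, contradicting $\hat\rho_i^kd_i^k\to0$. For $i\notin\mathcal N$ the same bound holds at every $k\ge2$ with a fixed $r_i$, so $d_i^k\to0$. Together with Lemma 1(2), this proves the first two claims.

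If $p^k$ converges, each $d_i^k$ converges, necessarily to zero, and Lemma 1(4) applies. ∎

**Lemma 3.** *If $\liminf_k\|v^k\|=0$, then $p^k$ converges.*

*Proof.* Take a subsequence along which $v^k\to0$ and $p^k\to\bar p$. Put $\bar d_i=T_iG_i\bar z-\bar w_i$ for $i\in\mathcal N$, and $\bar d_i=0$ otherwise. Passing to the limit gives $\bar w_i+\bar d_i\in T_iG_i\bar z$ and $\sum_iG_i^*\bar d_i=0$. By monotonicity, for every $k$,
$$\varphi_k(\bar p)\le\sum_i\langle G_i\bar z-x_i^k,\bar d_i\rangle=\sum_i\langle\theta_i^k-x_i^k,\bar d_i\rangle=\sum_{i:\,\bar d_i\ne0}\hat\rho_i^k\langle d_i^k,\bar d_i\rangle.$$
Suppose that $k$ is large and $p^k$ lies in a sufficiently small fixed ball about $\bar p$. For each $i$ in the last sum, both $d_i^k$ and $y_i^k-w_i^k$ are then close to $\bar d_i$, so $\langle d_i^k,\bar d_i\rangle\le2\langle d_i^k,y_i^k-w_i^k\rangle$. Thus $\varphi_k(\bar p)\le2\phi_k$, and (4) gives
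$$\|p^{k+1}-\bar p\|^2\le\|p^k-\bar p\|^2+4\alpha_k\phi_k.$$
The last term is summable. Induction from a sufficiently late index of the subsequence therefore keeps all later iterates in any prescribed ball about $\bar p$. ∎

To study a run that does not converge, we measure time by $t_k=\sum_{l<k}\alpha_l$ and define windows
$$W(k,L)=\{l\ge k:t_l\le t_k+L\}.$$
Call a sequence $s^k$ *slow* if $\sup_{l\in W(k,L)}\|s^l-s^k\|\to0$ as $k\to\infty$, for every $L$. Parts 2 and 3 of the next lemma adapt classical arguments of Bruck [6] and of Brézis and Lions [5].

**Lemma 4.** *Suppose that $p^k$ does not converge.*

1. *There is $c>0$ with $\|v^k\|\ge c$ for all large $k$. Also $\alpha_k\to0$, $t_k\to\infty$, $\|p^l-p^k\|\le C|t_l-t_k|$ for some $C$, and $\mathbf w^k$ is slow.*
2. *If $i\in\mathcal I_F$ and $T_i$ is paramonotone, then $y_i^k\to w_i^*$. Hence $d_i^k=w_i^*-w_i^k+o(1)$ is slow.*
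3. *Every cluster point $(\bar z,\bar{\mathbf w})$ has a* center $(\hat z,\bar{\mathbf w})$ *with the following properties. It is a limit of convex combinations of iterates whose indices tend to infinity. There is $(\hat z,\hat{\mathbf y})\in\mathcal S$ with $\hat y_i=\bar w_i$ for $i\notin\mathcal N$, and with $\hat y_i=w_i^*$ for those $i\in\mathcal N$ for which $T_i$ is paramonotone.*

*Proof.* (1) Lemma 3 supplies $c$, and then $z^{k+1}-z^k\to0$ forces $\alpha_k\to0$. Boundedness of $\nabla\varphi_k$ gives the Lipschitz estimate. That estimate would make $p^k$ converge if $t_k$ were bounded. Finally, $\mathbf w^k$ is slow because $\mathbf u^k\to0$.

(2) Let $h(z)=\langle G_iz-G_iz^*,T_iG_iz-w_i^*\rangle$, which is continuous and nonnegative. The inner product in (5) equals $h(z^k)+o(1)$. Suppose that $h(z^k)\ge3\epsilon>0$ infinitely often. By part 1 and uniform continuity, there is $\eta>0$ such that the inner product is at least $\epsilon$ throughout $W(k,\eta)$ for infinitely many $k$. Every tail of the series is then at least $\epsilon\eta$, a contradiction.

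Thus $h$ vanishes at every cluster point $\bar z$, and paramonotonicity gives $T_iG_i\bar z=w_i^*$. The claim follows by compactness and Lemma 1(2).

(3) Since $\mathbf w^k$ is slow, we can choose $k_j\to\infty$ so that $\mathbf w^l\to\bar{\mathbf w}$ uniformly over $l\in W(k_j,j)$. Let $\mathrm{Av}_j$ denote the average over this window with weights $\alpha_l$. After passing to a subsequence, $\mathrm{Av}_jz\to\hat z$ and $\mathrm{Av}_jy_i\to\hat y_i$, and therefore $\mathrm{Av}_jx_i\to G_i\hat z$. Lemma 2 and part 2 give the stated values of $\hat y_i$.

Telescoping the update of $z^k$ gives $\mathrm{Av}_jv\to0$, so $\sum_iG_i^*\hat y_i=0$. Telescoping (4) at $p=0$ gives $\limsup_j\mathrm{Av}_j\sum_i\langle x_i,y_i\rangle\le0$. Hence, for arbitrary $b_i\in T_ia_i$,
$$0\le\limsup_j\mathrm{Av}_j\sum_i\langle x_i-a_i,y_i-b_i\rangle\le\sum_i\langle G_i\hat z-a_i,\hat y_i-b_i\rangle.$$
Maximality of $T_1\times\dots\times T_n$ yields $\hat y_i\in T_iG_i\hat z$ for all $i$. ∎

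**Theorem 1.** *Suppose that the linesearches are warm-started and that one of the following holds:*

* *(a) $\mathcal N$ has at most one element;*
* *(b) $T_i$ is paramonotone for every $i\in\mathcal N$;*
* *(c) $T_i$ is paramonotone for every $i\in\mathcal N$ except one index $m$, and $\rho_m^{k+1}=\hat\rho_m^k$ for all $k$.*

*Then Algorithm 1 either returns a point of $\mathcal S$ or generates a sequence converging to a point of $\mathcal S$.*

*Proof.* Case (a) follows from Lemmas 2 and 1(4). In the other cases, by Lemma 2, it is enough to assume that $p^k$ does not converge and reach a contradiction. Let $\mathcal P=\mathcal N$ in case (b) and $\mathcal P=\mathcal N\setminus\{m\}$ in case (c).

Since $v^k=\sum_iG_i^*(y_i^k-w_i^k)$, Lemmas 2 and 4 show that $v^k=s^k+q^k$ with $s^k$ slow. Here $q^k=0$ in case (b), and $q^k=G_m^*d_m^k$ in case (c). If $\|q^l\|\le c/4$ throughout $W(k,L)$, then $\|v^l-v^k\|\le c/2+o(1)$ there, so
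$$\Big\|\sum_{l\in W(k,L)}\alpha_lv^l\Big\|\ge L\big(c/2-o(1)\big).$$
The left side is at most $\gamma$ times the diameter of $\{z^k\}$. Thus, for a suitable fixed $L$, every sufficiently late window $W(k,L)$ contains an index $l$ with $\|q^l\|>c/4$. This is impossible in case (b). We continue with case (c).

*Step 1: $\sum_k\alpha_k\hat\rho_m^k<\infty$.* By Lemma 4(1) and uniform continuity, there are $\epsilon,\eta\in(0,1)$ such that $\|d_m^k\|\ge\epsilon$ throughout $W(l,\eta)$ for each index $l$ just found. At late indices $k$ in these windows,
$$\phi_k\ge\hat\rho_m^k\langle d_m^k,y_m^k-w_m^k\rangle\ge\hat\rho_m^k\epsilon^2/2.$$
Cut the time axis into consecutive intervals $I_j$ of length $L+2$. Each late interval contains one of these windows. As $\hat\rho_m^k$ is nonincreasing, for large $j$ we have
$$\sum_{t_k\in I_{j+1}}\alpha_k\hat\rho_m^k\le(L+3)\min_{t_k\in I_j}\hat\rho_m^k\le\frac{2(L+3)}{\eta\epsilon^2}\sum_{t_k\in I_j}\alpha_k\phi_k.$$
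The claim follows from (5).

*Step 2: $\mathbf w^k$ converges.* Choose a cluster point $\bar p$ for which the set $Q=\{i\in\mathcal P:\bar w_i\ne w_i^*\}$ is as large as possible, and suppose that $\mathbf w^k\not\to\bar{\mathbf w}$. Take a small closed ball about $\bar{\mathbf w}$ which $\mathbf w^k$ leaves infinitely often, and on which $w_i\ne w_i^*$ for all $i\in Q$.

Since $p^{k+1}-p^k\to0$, there are indices $k_j<l_j$ such that $p^{k_j}\to\bar p$, $\mathbf w^k$ lies in the ball for $k_j\le k<l_j$, and $p^{l_j}\to\tilde p$ with $\tilde{\mathbf w}$ on its boundary. By maximality, $\tilde p$ has the same set $Q$.

Let $E$ be the subspace of points $(0,\mathbf e)$ with $e_i=0$ for all $i\in\{1,\dots,n\}\setminus(Q\cup\{m\})$. For such a point,
$$\langle p^{k+1}-p^k,(0,\mathbf e)\rangle=\alpha_k\sum_{i=1}^n\langle\theta_i^k-x_i^k,e_i\rangle=\alpha_k\sum_{i\in Q\cup\{m\}}\hat\rho_i^k\langle d_i^k,e_i\rangle.$$
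For $i\in Q$, large $j$ and $k_j\le k<l_j$, Lemma 4(2) bounds $\|d_i^k\|$ away from zero. As in Step 1, this gives $\hat\rho_i^k=O(\phi_k)$. Summing over these $k$ and using (5) and Step 1, we obtain $\tilde p-\bar p\perp E$.

The centers of $\bar p$ and $\tilde p$ both lie in $\mathcal S+E$, so their difference $\delta$ lies in $(\mathcal S-\mathcal S)+E$. It is orthogonal to $E$, because its dual part is $\bar{\mathbf w}-\tilde{\mathbf w}$. It is also orthogonal to $\mathcal S-\mathcal S$. Indeed, for $s,s'\in\mathcal S$ the sequence $\langle p^k,s-s'\rangle$ converges by Lemma 1(1), and $\langle\cdot,s-s'\rangle$ takes the limiting value at both centers. Hence $\delta=0$, contradicting $\tilde{\mathbf w}\ne\bar{\mathbf w}$.

*Step 3.* For $i\in\mathcal P$, the residual $d_i^k$ now converges, and its limit is zero by Lemma 2. All residuals therefore vanish along a subsequence on which $d_m^k\to0$. By Lemma 1(4), $p^k$ converges, which is the desired contradiction. ∎

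## 5 Failure with Two Continuous Operators

Let $n=3$, $\mathcal I_F=\{1,2\}$, $G_i=I$ and $\gamma=\beta_k=\rho_3^k=1$. All spaces are $\mathbb R^4=\mathbb C\times\mathbb R\times\mathbb R$. Define
$$K(\zeta,a,b)=(\mathrm i\zeta,0,0),\qquad T_3(\zeta,a,b)=\big(0,\tfrac12a,\tfrac3{11}b\big).$$
Let $p\mapsto p-D(p,\rho_1,\rho_2)$ be one iteration for the linear operators $K,K,T_3$, with prescribed forward stepsizes $\rho_1,\rho_2\ge0$ and no linesearch. The map $D$ is smooth wherever the gradient in step 4 is nonzero.

We first find a nonconvergent orbit with zero forward stepsizes. We then perturb it to an orbit with tiny positive stepsizes. Finally, we add to $K$ nonlinear terms that vanish along that orbit but force the linesearches to choose those stepsizes.

**Lemma 5.** *There are points $\bar p^k$, with $\bar z^k=(\zeta_k,a_k,b_k)$, $a_k,b_k>0$ and nonzero residuals $\bar d_i^k=K\bar z^k-\bar w_i^k$, such that:*

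1. *$\bar p^{k+1}=\bar p^k-D(\bar p^k,0,0)$, $|\zeta_k|\to1$ and $a_k,b_k\to0$. The derivative of $D(\cdot,0,0)$ at each $\bar p^k$ has norm less than $1/2$.*
2. *$\liminf_k\|\bar d_i^k\|^2/b_k=0$ for $i=1,2$.*
3. *There are vectors $\xi_k=(0,s_k,-1)$ of norm less than $3$, and numbers $\eta_k>0$, with*
$$-\langle\xi_k,\bar d_i^k\rangle>b_k\quad(i=1,2),\qquad\langle\xi_k,\bar z^k-\bar z^l\rangle\ge\max\{\eta_k,\eta_l\}\quad(l\ne k).$$

*Proof.* Consider points of the form
$$z=(\zeta,a,b),\qquad w_1=(\mathrm i,-a,-3b),\qquad w_2=(-\mathrm i,-a,-3b).$$
With zero forward stepsizes, one computes
$$x_3=(\zeta,2a,\tfrac{11}2b),\qquad u_1=u_2=(0,-a,-\tfrac92b),\qquad v=(2\mathrm i\zeta,a,\tfrac32b),\qquad\phi=\|u_1\|^2.$$
The form is therefore preserved, with
$$\zeta_{k+1}=(1-2\mathrm i\alpha_k)\zeta_k,\qquad a_{k+1}=(1-\alpha_k)a_k,\qquad b_{k+1}=(1-\tfrac32\alpha_k)b_k,$$
$$\alpha_k=\frac{4a_k^2+81b_k^2}{16|\zeta_k|^2+12a_k^2+171b_k^2}<\frac12.$$

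Start from $\zeta_1=1$ and $a_1=b_1=\epsilon>0$. Then $b_k/a_k$ strictly decreases and $\alpha_k\le6a_k^2$, so
$$\sum_{l\ge k}\alpha_l^2\le6a_k\sum_{l\ge k}(a_l-a_{l+1})\le6a_k^2.$$
Thus $|\zeta_k|$ increases to a finite limit $R$, with $R-|\zeta_k|=O(a_k^2)$. It follows that $\alpha_k/a_k^2$ is bounded away from zero. This forces $a_k\to0$, and hence $\sum_k\alpha_k=\infty$. Since $\sum_k\alpha_k^2<\infty$, the ratio $b_k/a_k^{3/2}$ has a finite positive limit. The recursion is homogeneous in $(\zeta,a,b)$, so we may divide by $R=1+O(\epsilon^2)$ and assume that $|\zeta_k|\to1$.

At a general point $p$, $D(p,0,0)=\|u_1\|^2\nabla\varphi/\|\nabla\varphi\|^2$, where $u_1$ and $\nabla\varphi$ are linear in $p$. On our orbit $\|u_1\|=O(\epsilon)$ and $\|\nabla\varphi\|\ge1$, so the derivative is $O(\epsilon)$ uniformly in $k$. Taking $\epsilon$ small proves part 1.

The two residuals are $(\mathrm i(\zeta_k\mp1),a_k,3b_k)$. The argument of $\zeta_k$ tends to $-\infty$ in steps of size $O(a_k^2)$. Each residual is therefore $O(a_k)$ along a subsequence, on which $\|\bar d_i^k\|^2/b_k=O(a_k^{1/2})$. This proves part 2.

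The segment from $(a_{k+1},b_{k+1})$ to $(a_k,b_k)$ has slope $\sigma_k=3b_k/(2a_k)$, and these slopes strictly decrease to zero. With $\sigma_0=\infty$, choose
$$\sigma_k<s_k<\min\{\sigma_{k-1},2b_k/a_k\}.$$
Then $\|\xi_k\|<3$ and $-\langle\xi_k,\bar d_i^k\rangle=3b_k-s_ka_k>b_k$. Comparing slopes shows that $\mu_{kl}=\langle\xi_k,\bar z^k-\bar z^l\rangle$ is positive for $l\ne k$. Moreover, $\mu_{kl}\to s_ka_k-b_k>0$ as $l\to\infty$, and $\mu_{kl}\to b_l>0$ as $k\to\infty$. Hence $\eta_k=\inf_{l\ne k}\min\{\mu_{kl},\mu_{lk}\}$ is positive, which proves part 3. ∎

**Theorem 2.** *Fix $\Delta$, $\nu$ and the first trial stepsizes $\rho_1^1,\rho_2^1$. For each $k$, let $g_k:(0,\infty)\to(0,\bar\rho]$ satisfy $g_k(\rho)\to0$ as $\rho\downarrow0$. There are convex $C^1$ functions $f_1,f_2$ on $\mathbb R^4$ and a starting point with the following property. The problem with operators $T_1=K+\nabla f_1$, $T_2=K+\nabla f_2$ and $T_3$ has $\mathcal S=\{0\}$, but Algorithm 1 with $\rho_i^{k+1}=g_k(\hat\rho_i^k)$, $i=1,2$, runs indefinitely with $\|z^k\|\to1$.*

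*Proof.* *Step 1: the stepsizes.* Write $d_i(p)=Kz-w_i$. Choose radii $\epsilon_k>0$ with $\epsilon_k\le\eta_k/12$ and $\epsilon_{k+1}\le\epsilon_k/4$. Take them so small that, on the closed ball $B_k$ of radius $\epsilon_k$ about $\bar p^k$, the map $D(\cdot,0,0)$ is defined and $\frac12$-Lipschitz, and
$$-\langle\xi_k,d_i(p)\rangle>b_k,\qquad\|d_i(p)\|\le2\|\bar d_i^k\|\qquad(i=1,2).\tag{6}$$
Next choose $\kappa_k\in(0,1/\Delta]$ such that, for $p\in B_k$ and $\rho_1,\rho_2\in[0,\kappa_k]$, the map $D$ is defined and
$$\|D(p,\rho_1,\rho_2)-D(p,0,0)\|\le\epsilon_k/4,\qquad\rho_i\|d_i(p)\|\le\epsilon_k.\tag{7}$$

Put $h_{ik}=4\|\bar d_i^k\|^2/b_k$. By Lemma 5(2), there are infinite index sets $\mathcal K_i$ containing $1$ with $\sum_{k\in\mathcal K_i}h_{ik}<\infty$. Define stepsizes recursively by $\rho_i^{k+1}=g_k(\hat\rho_i^k)$ and
$$\hat\rho_i^k=\rho_i^k\quad(k\notin\mathcal K_i),\qquad\hat\rho_i^k=\nu^{j_{ik}}\rho_i^k\quad(k\in\mathcal K_i).$$
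Choose the integer $j_{ik}\ge1$ so large that $\hat\rho_i^l\le\kappa_l$ for every $l\ge k$ preceding the next element of $\mathcal K_i$. This is possible because a finite composition of the functions $g_l$ tends to zero at zero.

*Step 2: the orbit.* On the compact convex set $\prod_kB_k$, with the product topology, consider the continuous map
$$(p^k)_k\longmapsto\big(p^{k+1}+D(p^k,\hat\rho_1^k,\hat\rho_2^k)\big)_k.$$
Its $k$th component lies within $\epsilon_{k+1}+\epsilon_k/2+\epsilon_k/4\le\epsilon_k$ of $\bar p^k$. By the Schauder–Tychonoff theorem it has a fixed point. We obtain points $p^k\in B_k$ with
$$p^{k+1}=p^k-D(p^k,\hat\rho_1^k,\hat\rho_2^k),$$
and in particular $\|z^k\|\to1$.

Put $d_i^k=d_i(p^k)$ and $x_i^k=z^k-\hat\rho_i^kd_i^k$. By (7), both $z^k$ and $x_i^k$ lie within $\eta_k/6$ of $\bar z^k$. Lemma 5(3) for $l\ne k$, and (6) for $l=k$, now give
$$\max\{\langle\xi_k,z^l\rangle,\langle\xi_k,x_i^l\rangle\}\le\langle\xi_k,x_i^k\rangle\qquad\text{for all }k,l.\tag{8}$$

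*Step 3: the operators.* For $k\in\mathcal K_i$, let $\chi_{ik}:\mathbb R\to[0,h_{ik}]$ be continuous and nondecreasing, with
$$\chi_{ik}(t)=0\ \text{ for }t\le\langle\xi_k,x_i^k\rangle,\qquad\chi_{ik}(t)=h_{ik}\ \text{ for }t\ge\langle\xi_k,z^k-\nu^{-1}\hat\rho_i^kd_i^k\rangle.$$
The second threshold exceeds the first by (6). The uniformly convergent series
$$\nabla f_i(x)=\sum_{k\in\mathcal K_i}\chi_{ik}(\langle\xi_k,x\rangle)\,\xi_k$$
defines the gradient of a convex $C^1$ function. By (8), every summand vanishes at all the points $z^l$ and $x_i^l$. It also vanishes at $0$, because $\langle\xi_k,z^l\rangle\to0$ as $l\to\infty$.

Thus $0\in\mathcal S$. The sum $T_1+T_2+T_3$ acts as $\zeta\mapsto2\mathrm i\zeta$ on the first factor and as a strongly monotone map of $(a,b)$ on the others. Hence $\mathcal S=\{0\}$.

*Step 4: the linesearch.* At $p^k$, the residual of $T_i$ is $d_i^k$. Since $K$ is skew, the test (3) reads
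$$\Delta\rho\|d_i^k\|^2\le\|d_i^k\|^2+\langle d_i^k,\nabla f_i(z^k-\rho d_i^k)\rangle.\tag{9}$$
It holds at $\rho=\hat\rho_i^k$, because $\nabla f_i(x_i^k)=0$ and $\hat\rho_i^k\le1/\Delta$.

Now let $k\in\mathcal K_i$ and $\rho\ge\hat\rho_i^k/\nu$. Each summand of $\nabla f_i$ is monotone and vanishes at $z^k$, so it contributes a nonpositive amount to (9). The $k$th summand contributes $h_{ik}\langle\xi_k,d_i^k\rangle<-\|d_i^k\|^2$, by (6). Hence (9) fails.

The linesearches therefore return exactly the prescribed stepsizes, and $T_ix_i^k=Kx_i^k$. By induction, Algorithm 1 generates the sequence $p^k$. ∎

**Corollary 1.** *Let $g:(0,\infty)\to(0,\bar\rho]$ be nondecreasing. The rule $\rho_i^{k+1}=g(\hat\rho_i^k)$, $i\in\mathcal I_F$, guarantees the conclusion of Theorem 1 under Assumptions 1 and 2 alone if and only if $\inf g>0$.*

*Proof.* If $\inf g>0$, then [13, Theorem 1] applies. Otherwise $g(\rho)\to0$ as $\rho\downarrow0$, and Theorem 2 applies. ∎

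The failure depends on how the problem is split. By Theorem 1, warm starts converge on this example if $T_1+T_2$ is treated as one operator. They also converge if the linear and gradient terms are all treated separately.

## 6 Failure from an Open Set of Starting Points

Theorem 2 adapts the operators to a single trajectory. For the plain warm start we now give an explicit example that needs no such tuning, at the price of using four forward operators.

Let $n=5$, $\mathcal I_F=\{1,\dots,4\}$, $T_5=0$ and $\gamma=\beta_k=\rho_5^k=1$. Write $z=(a,b,c)\in\mathbb R^3\times\mathbb R^3\times\mathbb R^4$. Put $\lambda=(1,2^{1/3},4^{1/3})$, $\Lambda=\operatorname{diag}\lambda$, and
$$q_1=\tfrac12(1,1,1),\quad q_2=\tfrac12(1,-1,-1),\quad q_3=\tfrac12(-1,1,-1),\quad q_4=\tfrac12(-1,-1,1).$$
For $i\le4$ and a constant $M>0$, define
$$G_iz=\big(\langle q_i,a\rangle,\langle q_i,\Lambda b\rangle,b_1+c_i,0\big),\qquad T_ix=\big(-x_2,\,x_1,\,-x_4,\,x_3+Mx_4^{1/5}\big).$$
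Let $J$ be the linear part of $T_i$. It is skew, so $T_i$ is monotone. Because $\sum_iq_iq_i^\top=I$, problem (1) is $Az=0$, where
$$Az=\sum_{i\le4}G_i^*JG_iz=(-\Lambda b,\Lambda a,0).$$
Its solutions are the points with $a=b=0$, and $0\in\mathcal S$.

Let $\mathbb T(z)$ be the torus obtained from $z$ by rotating the three pairs $(a_j,b_j)$ independently. Let $p^0=(z^0,0)$, where $z^0$ has $a=(0,-1,0)$, $b=(1,\lambda_3,-\lambda_2)$ and $c=0$.

**Lemma 6.** *There are $\delta_0,C>0$ such that the following hold whenever $\|(z,\mathbf w)-p^0\|\le\delta_0$.*

1. *For $i\le4$ and $\delta\in[0,\delta_0]$, there is $z'\in\mathbb T(z)$ such that components $1,2,4$ of $JG_iz'-w_i$ equal $0,0,\delta$.*
2. *Every segment of duration $\tau\ge1$ of the curve $t\mapsto e^{-tA}z$ passes within $C\tau^{-1/2}$ of each point of $\mathbb T(z)$.*

*Proof.* The point with $a=(1,-1,0)$, $b=(0,\lambda_3,-\lambda_2)$ and $c=0$ lies on $\mathbb T(z^0)$. The functions $\sum_ja_j$, $\sum_j\lambda_jb_j$ and $b_1$ vanish there. Their gradients with respect to the three angles are $(0,-\lambda_3,\lambda_2)$, $(1,-\lambda_2,0)$ and $(1,0,0)$, which are linearly independent. The implicit function theorem gives part 1 for $i=1$. For the other $i$, change the signs of the pairs $(a_j,b_j)$ according to $q_i$.

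For nonzero $m\in\mathbb Z^3$, the algebraic integer $\langle m,\lambda\rangle$ has a nonzero integer norm, and its two other conjugates are $O(\|m\|)$. Hence $|\langle m,\lambda\rangle|\ge c_0\|m\|^{-2}$ for some $c_0>0$. Part 2 now follows from the filling-time estimate of [4, Theorem 4.1]. It provides a constant $C_0$ such that, if $|\langle m,\lambda\rangle|\ge\mu>0$ for all $0<\|m\|\le C_0/\epsilon$, then every orbit segment of duration $C_0/\mu$ of the linear flow with frequency $\lambda$ is $\epsilon$-dense in the standard $3$-torus. ∎

**Theorem 3.** *There are $M_0$ and an open ball $U$ about $p^0$ with the following property. For every $M\ge M_0$, every $p^1\in U$, and any $\Delta$, $\nu$ and first trial stepsizes, Algorithm 1 with the plain warm start runs indefinitely, and every $z^k$ is at distance at least $1$ from the solution set.*

*Proof.* The fourth component of $G_iz$ is zero, and $G_i^*$ ignores fourth components. Omitting the iteration index, we therefore have $d_i=JG_iz-w_i$ and
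$$v=Az-\sum_{i\le4}\hat\rho_iG_i^*Jd_i,\qquad u_i=-\hat\rho_id_i-G_iw_5,\qquad\phi\le\|w_5\|^2+\sum_{i\le4}\hat\rho_i\|d_i\|^2.\tag{10}$$
The next value of $w_5$ is
$$w_5-\alpha Bw_5-\alpha\sum_{i\le4}\hat\rho_iG_i^*d_i,\qquad B=\sum_{i\le4}G_i^*G_i.\tag{11}$$
The matrix $B$ is positive definite; let $\kappa$ be its least eigenvalue. The third component of $d_i$ equals the $c_i$-component of $w_5$. Finally, if $d_{i,4}$ denotes the fourth component, the right side of (3) is $\|d_i\|^2-M\rho^{1/5}|d_{i,4}|^{6/5}$. Thus
$$\hat\rho_i\le M^{-5}\|d_i\|^{10}/|d_{i,4}|^6\qquad\text{when }d_{i,4}\ne0.\tag{12}$$

In this proof, time starts at a large number $t_1$, and $t_{k+1}=t_k+\alpha_k$. Let $U$ have radius $t_1^{-2}$. The constants below are independent of $t_1$, $M$, $k$ and the run. We choose $t_1$ large in terms of them, and then $M_0$ large in terms of $t_1$. Since $\|p^k\|\le\|p^1\|$, the iterates and residuals are bounded by such a constant. We prove by induction that
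$$\hat\rho_i^k\le t_k^{-2}\qquad(i\le4).\tag{13}$$

Assume (13) at all indices before $k$, and put $P^l=(e^{(t_l-t_1)A}z^l,\mathbf w^l)$. We first show, by induction on $l\le k$, that
$$\|w_5^l\|\le C_1t_l^{-2},\qquad\|P^l-P^j\|\le C_2(t_j^{-1}-t_l^{-1})\quad(j\le l).\tag{14}$$
This holds at $l=1$ for large $C_1$. Suppose that it holds at some $l<k$. Then $P^l$ is within $(C_2+1)/t_1$ of $p^0$, so $\|Az^l\|\ge1$. By (10), $\|v^l\|\ge1/2$ and $\alpha_l\le Ct_l^{-2}$, provided that $t_1\ge C_1$ is large. By (11),
$$\|w_5^{l+1}\|\le\big((1-\kappa\alpha_l)C_1+C\alpha_l\big)t_l^{-2}\le(1-\kappa\alpha_l/2)C_1t_l^{-2}\le C_1t_{l+1}^{-2},$$
provided that $C_1\ge2C/\kappa$ and $t_1\ge4/\kappa$. Also $e^{\alpha A}(I-\alpha A)=I+O(\alpha^2)$, so (10) gives
$$\|P^{l+1}-P^l\|\le C'\alpha_lt_l^{-2}\le2C'(t_l^{-1}-t_{l+1}^{-1}).$$
This proves (14) with $C_2=2C'$.

We now prove (13) at $k$. If $t_k\le4t_1$, then $d_{i,4}^1\ge1/2$ and (12) give $\hat\rho_i^k\le\hat\rho_i^1\le CM^{-5}\le t_k^{-2}$.

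Otherwise, let $j$ be the first index with $t_j\ge t_k/2$, and write $P^j=(Z,\mathbf w^j)$. By (14),
$$p^l=(e^{-(t_l-t_1)A}Z,\mathbf w^j)+O(t_k^{-1})\qquad(j\le l\le k).$$
The times $t_j,\dots,t_k$ span an interval of length at least $t_k/4$, with gaps $O(t_k^{-2})$. At these indices the third component of $d_i^l$ is also $O(t_k^{-2})$. Apply Lemma 6 at $P^j$. For every $\delta\in[0,\delta_0]$, it gives an index $l\in[j,k]$ with
$$\|d_i^l-(0,0,0,\delta)\|\le C_3t_k^{-1/2},$$
where $C_3$ does not depend on $\delta$. Take $\delta=2C_3t_k^{-1/2}$, which is admissible for large $t_1$. Since the stepsizes are nonincreasing, (12) yields
$$\hat\rho_i^k\le\hat\rho_i^l\le CM^{-5}\delta^4\le t_k^{-2}.$$

Thus (13) and (14) hold for all $k$, and $\|v^k\|\ge1/2$ prevents termination. The maps $e^{tA}$ preserve $\|(a,b)\|$, which exceeds $2$ at $z^0$. Hence (14) gives $\|(a^k,b^k)\|\ge1$ for all $k$. ∎

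## 7 Convergence with Two Evaluations per Iteration

In both examples, a stepsize found at a very small residual is later used at a large one. This can be prevented without any communication between the operators. For each $i\in\mathcal I_F$, keep a table $\tau_i(\ell)$, $\ell\in\mathbb Z$, whose entries all start at $\bar\rho$. Only changed entries need to be stored. Replace the linesearch in step 2 by the following rule.

> If $d_i^k=0$, set $\hat\rho_i^k=0$. Otherwise let $\ell=\lfloor\log_2\|d_i^k\|\rfloor$ and test (3) once, at $\rho=\tau_i(\ell)$. If the test holds, set $\hat\rho_i^k=\tau_i(\ell)$. If it fails, set $\hat\rho_i^k=0$ and replace $\tau_i(\ell)$ by $\nu\tau_i(\ell)$.

When $\hat\rho_i^k=0$, the pair $(x_i^k,y_i^k)=(\theta_i^k,T_i\theta_i^k)$ has already been computed. Each forward operator is therefore evaluated at most twice per iteration.

**Theorem 4.** *With this rule, and under Assumptions 1 and 2 alone, the algorithm either returns a point of $\mathcal S$ or generates a sequence converging to a point of $\mathcal S$.*

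*Proof.* The value $\rho=0$ satisfies (3), so Lemma 1 applies to an infinite run. Fix $i\in\mathcal I_F$ and $\epsilon=2^{\ell_0}$ with $\ell_0\in\mathbb Z$. Since $d_i^k$ is bounded, only finitely many levels $\ell\ge\ell_0$ occur. By Lemma 1(3), each of their entries is reduced only finitely often and stays at least $\min\{\bar\rho,\nu r_i(\epsilon)\}$.

Hence, for all large $k$, $\|d_i^k\|\ge\epsilon$ implies $\hat\rho_i^k\ge\min\{\bar\rho,\nu r_i(\epsilon)\}$. Since $\hat\rho_i^kd_i^k\to0$, this can occur only finitely often. Thus $d_i^k\to0$, and Lemma 1(4) completes the proof. ∎

The proof of [13, Theorem 1] needs a lower bound on the forward trial stepsizes only in its last stage, which shows that the residuals tend to zero. The argument above replaces that stage. Theorem 4 therefore extends, with weak convergence, to the asynchronous, block-iterative and inexact setting of [13], in which only the spaces of the forward operators need be finite dimensional. Theorem 1 uses compactness in all of $\boldsymbol{\mathcal H}$ and is claimed only in the setting of Section 3.
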